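# On the Critical Learning Rate of Networked Local Descent under Gradient Diversity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In networked local descent, each device takes $E$ gradient steps on its own nonconvex objective and then averages with its neighbors through a mixing matrix $W$. When the gradient diversity is at most $\lambda$, existing analyses require $1/(\eta L)\gtrsim E\sqrt\lambda/(1-\zeta)$, where $1-\zeta$ is the spectral gap. We ask for the largest learning rate $\eta^*$ that guarantees convergence on a given network. For every symmetric, and more generally every normal, mixing matrix on at least five devices and every $\lambda\ge2$, we prove
$$\frac1{\eta^*L}\asymp\frac{E}{1-\zeta}+\Gamma\sqrt{\lambda-1},$$
where $\Gamma^2$ is the value of an explicit semidefinite program. Thus $\Gamma$, and not the spectral gap, determines the cost of heterogeneity. For $E=1$ we also obtain the exact constant: $\eta^*L\sqrt\lambda\to1/\Gamma$ as $\lambda\to\infty$. For example, making the links of a ring one-way worsens its spectral gap, yet replaces $\Gamma=\cot^2(\pi/p)$ by $\cot(\pi/p)$. The analysis also improves the known rates for decentralized SGD on heterogeneous data.

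## 1 Introduction

When training data are spread over many devices and no server is available, a common model must be learned through exchanges between neighbors. The goal is to solve
$$\min_{w\in\mathbb R^d}f(w)=\frac1p\sum_{j=1}^pf_j(w),$$
where device $j$ has access only to its own $L$-smooth, possibly nonconvex objective $f_j$. The simplest method alternates $E$ local gradient steps with one round of neighbor averaging.

This method faces two difficulties. The local gradients disagree, which is measured by a bound $\lambda$ on their *gradient diversity*. Information also spreads slowly, which is usually measured by the *spectral gap* $1-\zeta$. Haddadpour and Mahdavi [1, Theorem 4.7] joined the two in a learning rate condition whose network-dependent part reads
$$\frac1{\eta L}\gtrsim\frac{E\sqrt\lambda}{1-\zeta}.\tag{1}$$
The same product appears in the later unified analysis of Koloskova et al. [2]. These are sufficient conditions. We ask:

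> *On a given network, what is the largest learning rate that bounded gradient diversity makes safe?*

The answer separates two ways in which the method can fail. Negative curvature can amplify disagreement faster than the network damps it. This depends on the spectral gap but not on $\lambda$. Alternatively, the devices can settle into a steady displacement whose effect cancels the global gradient. This depends on $\lambda$ and on a different network parameter $\Gamma$. The two costs add, as Table 1 illustrates.

| Network | Bound given by (1) | True order |
|---|---|---|
| Any normal $W$ | $\sqrt\lambda/(1-\zeta)$ | $1/(1-\zeta)+\sqrt\lambda\,\Gamma/E$ |
| Two-way ring | $p^2\sqrt\lambda$ | $p^2\sqrt\lambda$ |
| One-way ring | $p^2\sqrt\lambda$ | $p^2+p\sqrt\lambda$ |
| Hub with two weak links | $\sqrt{p\lambda}$ | $\sqrt p+\sqrt\lambda$ |

*Table 1. Worst-case communication rounds to reach $\|\nabla f\|\le\epsilon$ with exact gradients and the best constant learning rate, in units of $L\Delta/\epsilon^2$. Here $\lambda\ge2$, $\epsilon$ is small, and $\Delta$ is the initial optimality gap. The networks are defined in Section 3.3.*

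### 1.1 Contributions

- We prove convergence rates, for general nonconvex and for Polyak–Łojasiewicz (PL) objectives, in which heterogeneity is multiplied by $\Gamma$ in place of $E/(1-\zeta)$. They allow stochastic gradients and directed links (Theorem 4.1).
- We show that the resulting learning rate condition is necessary, up to an absolute constant, on each normal network (Theorem 4.3). This determines the round complexity network by network.
- We find the exact asymptotic constant for every network when $E=1$. For vertex-transitive positive semidefinite networks, which include the parameter server, we find it for every $E$ (Theorem 4.5).

**Organization.** Section 2 reviews related work. Section 3 defines $\Gamma$ and discusses the results informally. Section 4 gives the formal statements, and Section 5 lists open questions. The proofs are in the appendix.

**Notation.** Let $J=\mathbf 1\mathbf 1^\top/p$ and $P=I-J$. A *configuration* $X$ is a matrix with one row $X_j$ per device, and $\mathbf 1w$ has every row equal to $w$. We write
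$$\langle X,Y\rangle=\frac1p\sum_j\langle X_j,Y_j\rangle,\qquad\|X\|_2^2=\langle X,X\rangle,\qquad\|X\|_1=\frac1p\sum_j\|X_j\|\le\|X\|_2.$$
Unsubscripted norms are Euclidean or operator norms. The letters $c,C$ denote positive absolute constants.

## 2 Additional Related Research

**Decentralized and local SGD.** Nonconvex rates in terms of the spectral gap appear in [3, 4]. Gradient diversity was introduced in [5] and used as a measure of heterogeneity in [1]. The proofs in [1] apply the diversity bound to gradients evaluated at different local models. Like [2], we assume it only at a common point. The lower bound in [2] concerns symmetric matrices and the mean squared error of the local models, so it does not conflict with our results. Qin et al. [6] show that a concave device can make server-based local SGD diverge, and we adapt their example in one boundary case. Bias-corrected methods remove the dependence on heterogeneity by changing the algorithm [7].

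**Beyond the spectral gap.** Vogels et al. [8] explain through the whole spectrum how a network averages sampling noise, and Takezawa et al. [9] refine the topology dependence of decentralized SGD. We claim no novelty for the noise parameter $\nu$ below. Le Bars et al. [10] obtain better bounds under assumptions on how the data are placed on the graph, whereas our placement is arbitrary. The steady-state bias of decentralized descent has been studied for strongly convex objectives [11, 12]. We know of no earlier characterization of the nonconvex threshold for each network.

**Borrowed ideas.** Freezing a slow variable, and correcting it by the solution of a Poisson equation, are classical tools of stochastic approximation [13]. Square-root gains from nonreversibility are known for lifted Markov chains [14]. There the mixing time improves, while on our one-way ring it does not.

## 3 Networked Local Optimization

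### 3.1 Algorithm and assumptions

We study the networked method NFSGD of [1], with uniform weights and the standard averaging step.

> **Algorithm 1.** NFSGD$(E,W)$
>
> 1. All devices start at the same point $w^{(0)}$.
> 2. For $t=0,1,\dots$, device $j$ computes $w_j^{(t+1/2)}=w_j^{(t)}-\eta\tilde g_j^{(t)}$.
> 3. If $E$ divides $t+1$, it sets $w_j^{(t+1)}=\sum_iW_{ji}w_i^{(t+1/2)}$. Otherwise it sets $w_j^{(t+1)}=w_j^{(t+1/2)}$.

Write $\bar w_t=\frac1p\sum_jw_j^{(t)}$.

**Assumption 1 (Smoothness).** Each $f_j$ is $L$-smooth and $f^*=\inf f$ is finite. Put $\Delta=f(w^{(0)})-f^*$.

**Assumption 2 (Diversity).** For some $\lambda\ge1$ and all $w$,
$$\frac1p\sum_j\|\nabla f_j(w)\|^2\le\lambda\|\nabla f(w)\|^2+\kappa_f^2.$$
Bounded gradient diversity is the case $\kappa_f=0$.

**Assumption 3 (Noise).** Given the past, the errors $\tilde g_j^{(t)}-\nabla f_j(w_j^{(t)})$ are independent and centered, with second moments at most $\sigma^2$.

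**Assumption 4 (Network).** We have $p\ge5$, the matrix $W$ is nonnegative and doubly stochastic, and $\zeta=\|W-J\|<1$.

Throughout, we abbreviate
$$\delta=\sqrt{\lambda-1},\qquad\tau=\frac E{1-\zeta}.$$

**Definition 1 (Critical learning rate).** A learning rate is *safe* if, with exact gradients, $\nabla f(\bar w_t)\to0$ for every dimension, every starting point and all objectives satisfying Assumptions 1 and 2 with $\kappa_f=0$. The supremum of the safe rates is $\eta^*$.

### 3.2 The drift constant

Let $G=\sum_{k\ge0}W^kP$, the inverse of $I-W$ on vectors of mean zero. Define
$$A_k=EWG+kP\quad(0\le k<E),\qquad\bar A=\frac1E\sum_{k<E}A_k=EWG+\frac{E-1}2P.$$
If the centered local gradients were a constant configuration $H$, then in steady state the devices would be displaced from their average by $-\eta A_kH$ at step $k$ of each round.

**Definition 2 (Drift constant).** For a $p\times p$ matrix $A$, let
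$$\|A\|_\star=\max\Big\{\|A^\top u\|_2:\ u_j\in\mathbb R^p,\ \sum_ju_j=0,\ \|u_j\|\le1\Big\}.$$
The drift constant is $\Gamma=\|\bar A\|_\star$. Passing to the Gram matrix of $u$ gives the semidefinite program
$$\Gamma^2=\max\Big\{\tfrac1p\operatorname{tr}(\bar A^\top U\bar A):\ U\succeq0,\ U\mathbf 1=0,\ U_{jj}\le1\Big\}.\tag{2}$$

**Theorem 3.1 (Informal).** *The critical learning rate satisfies $1/(\eta^*L)\asymp\tau+\delta\Gamma$.*

**Remark 1.** We always have $\Gamma\le\tau$, and $\Gamma$ can be much smaller for two reasons. First, a displaced device perturbs the average gradient only in proportion to its distance. What matters is therefore the mean displacement, not its root mean square. Second, heterogeneity changes slowly along a trajectory, so an eigenvalue $z$ of $W$ contributes $1/|1-z|$ rather than $1/(1-|z|)$.

### 3.3 Examples

**Vertex-transitive networks.** Suppose $W$ commutes with a transitive group of permutations, and $\bar A\ne0$. The projector onto the top eigenspace of $\bar A\bar A^\top$ then has constant diagonal. Rescaled to unit diagonal, it is feasible in (2) and attains the general upper bound $\|\bar A\|^2$. Hence $\Gamma=\|\bar A\|$. If $W$ is also symmetric positive semidefinite, then
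$$\Gamma=\frac{E\zeta}{1-\zeta}+\frac{E-1}2=\frac1E\sum_{k<E}\|A_k\|.\tag{3}$$

**Rings.** Let $S$ be the cyclic shift. The two-way ring $W=(2I+S+S^\top)/4$ has $\zeta=\cos^2(\pi/p)$. The one-way ring $W=(I+S)/2$ has the larger value $\zeta=\cos(\pi/p)$, but the eigenvalues of its matrix $WG$ on $\mathbf 1^\perp$ are $i\cot(\pi k/p)$ for $0<k<p$. Therefore
$$\Gamma_{\text{two-way}}=E\cot^2\frac\pi p+\frac{E-1}2,\qquad\Gamma_{\text{one-way}}=\sqrt{E^2\cot^2\frac\pi p+\frac{(E-1)^2}4}.$$
For $E=1$ and $\lambda\to\infty$, sending half as many messages raises the critical learning rate by the factor $\cot(\pi/p)\approx p/\pi$.

**A hub with uneven links.** Let $W=I-\operatorname{diag}(a)+aa^\top/\sum_ia_i$, where $a_j\in(0,1]$ is the link strength of device $j$. For $H$ of mean zero, $(GH)_j$ equals $H_j/a_j$ plus a vector independent of $j$. Cauchy–Schwarz gives
$$\Gamma\le E\Big(\frac1p\sum_ja_j^{-2}\Big)^{1/2}.$$
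In Table 1 we take $a_1=a_2=p^{-1/2}$ and all other $a_j=1$. Then $\tau=E\sqrt p$, while $\Gamma\le\sqrt3E$. The test vector $u=e_1-e_2$ shows $\Gamma\ge cE$.

**Comparison to past work.** To reach an average squared gradient of $\epsilon^2$, the analysis of [2] needs on the order of
$$L\Delta\Big(\frac{\sigma^2}{p\epsilon^4}+\frac{\sqrt\tau\,\sigma+\tau\kappa_f}{\epsilon^3}+\frac{\tau\sqrt\lambda}{\epsilon^2}\Big)$$
iterations. Corollary 4.2 replaces $\tau\kappa_f$ by $\Gamma\kappa_f$, and $\tau\sqrt\lambda$ by $\tau+\delta\Gamma$. Consider the one-way ring with $E=1$ and the other problem parameters fixed. The number of iterations before the linear speedup term dominates drops from $O(p^{11})$ to $O(p^7)$. The latter has the same order as the bound $p^3/(1-\zeta)^2$ obtained with bias correction in [7].

## 4 Convergence Analysis

The usual argument bounds the gradient error by the $\|\cdot\|_2$ norm of the disagreement, because mixing contracts that norm. We need the $\|\cdot\|_1$ norm, for which no comparable contraction is available. We therefore compare the devices with a process whose average is held fixed. In that process the *increments* between rounds contract in $\|\cdot\|_2$, and the identity $G(I-W)=P$ converts this into an $\|\cdot\|_1$ bound on the positions.

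### 4.1 Convergence below the critical rate

Let $\nu=\frac1p\sum_{k\ge0}\|W^kP\|_F^2$. Note that $E\nu\le\tau$.

**Theorem 4.1.** *Under Assumptions 1–4, suppose $\eta L(\tau+\delta\Gamma)\le c$, and set*
$$\mathcal N=\frac{\eta L\sigma^2}p+\eta^2L^2\big(E\nu\sigma^2+\Gamma^2\kappa_f^2\big).$$
*Then*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar w_t)\|^2\le\frac{4\Delta}{\eta T}+C\mathcal N.$$
*If $f$ also satisfies the PL condition $\|\nabla f\|^2\ge2\mu(f-f^*)$ with $0<\mu\le L$, then*
$$\mathbb Ef(\bar w_T)-f^*\le e^{-\mu\eta T/2}\Delta+C\mathcal N/\mu.$$

The proof is in Appendix A. Taking the largest admissible $\eta$ with $C\mathcal N\le\epsilon^2/2$ gives the following.

**Corollary 4.2.** *The average expected squared gradient is at most $\epsilon^2$ after*
$$O\Big(L\Delta\Big[\frac{\sigma^2}{p\epsilon^4}+\frac{\sqrt{E\nu}\,\sigma+\Gamma\kappa_f}{\epsilon^3}+\frac{\tau+\delta\Gamma}{\epsilon^2}\Big]\Big)$$
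*iterations.*

### 4.2 Failure above the critical rate

**Theorem 4.3.** *Let $W$ be normal and satisfy Assumption 4. For all $E\ge1$ and $\lambda\ge2$,*
$$\frac c{\tau+\delta\Gamma}\le\eta^*L\le\frac C{\tau+\delta\Gamma}.$$
*If $\zeta\ge1/8$, the same holds for every $\lambda>1$.*

**Corollary 4.4.** *Fix $W,E,\lambda$ as in Theorem 4.3, let $\sigma=\kappa_f=0$, and let $\epsilon^2/(L\Delta)$ be sufficiently small. With the best constant learning rate for the class, the worst-case number of rounds until $\|\nabla f(\bar w_t)\|\le\epsilon$ is*
$$\Theta\Big(\Big[\frac1{1-\zeta}+\frac{\delta\Gamma}E\Big]\frac{L\Delta}{\epsilon^2}\Big).$$

Both statements are proved in Appendix B.

### 4.3 The exact constant

**Theorem 4.5.** *Fix $W$ satisfying Assumption 4, and fix $E$, with $\Gamma>0$. Suppose that $E=1$, or that $W$ is vertex-transitive and symmetric positive semidefinite. Then*
$$\lim_{\lambda\to\infty}\eta^*L\sqrt\lambda=\frac1\Gamma.$$

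The proof is in Appendix C.

**Remark 2.** The case $E=1$ requires neither symmetry nor normality. For $W=J$ and $E\ge2$, which is local GD with a server, the theorem gives $\eta^*\sim2/\big(L(E-1)\sqrt\lambda\big)$.

## 5 Conclusion and Future Directions

We determined the critical learning rate of networked local descent on each normal network. The spectral gap sets a limit that does not depend on the diversity, and the drift constant $\Gamma$ sets the cost of diversity.

Our lower bounds concern Algorithm 1 with a constant learning rate, and we do not claim that the noise terms are tight. For non-normal matrices, the correct replacement for $\tau$ remains open. So does the exact constant for $E>1$ on general networks. It would also be useful to minimize $\Gamma$ over the weights supported on a given graph.

# Appendix

Let $X^t$ have rows $w_j^{(t)}$, and let $\nabla F(X)$ have rows $\nabla f_j(X_j)$. Put $W_t=W$ if $E$ divides $t+1$, and $W_t=I$ otherwise. With $Z^t$ denoting the noise,
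$$X^{t+1}=W_t\big(X^t-\eta\nabla F(X^t)-\eta Z^t\big).$$
Define
$$D^t=PX^t,\qquad v_t=\frac1p\sum_j\nabla f_j(w_j^{(t)}),\qquad H(w)=P\nabla F(\mathbf 1w).$$
The map $H$ is $L$-Lipschitz, and $\|H(w)\|_2^2\le\delta^2\|\nabla f(w)\|^2+\kappa_f^2$. Also set
$$\theta=\eta L\tau,\qquad\rho=e^{-1/(2\tau)},\qquad b_t=\sum_{i<t}\rho^{t-1-i}\,\mathbb E\|v_i\|^2,$$
and note that $1-\rho\ge1/(3\tau)$.

Suppose $\theta\le1/2$, and let $\ell_t=(1+\eta L)\|W_tP\|$. A product of $k$ consecutive factors $\ell_t$ is at most $e^{\eta Lk}\zeta^{\lfloor k/E\rfloor}\le3\rho^k$. Hence nonnegative sequences with $x_0=0$ and $x_{t+1}\le\ell_tx_t+e_t$ satisfy
$$x_t\le3\sum_{s<t}\rho^{t-1-s}e_s\le9\tau\max_{s<t}e_s.\tag{4}$$

The lemmas stated in Appendices A and B are proved in Appendix D.

## A Proof of Theorem 4.1

**Lemma A.1.** *For $A=PAP$ and any configuration $Y$,*
$$\min_w\|AY-\mathbf 1w\|_1\le\|A\|_\star\|Y\|_2,\qquad\|AY\|_1\le2\|A\|_\star\|Y\|_2.$$
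*Moreover, $(E-1)/16\le\Gamma\le\tau$, and $\|A_k\|_\star\le9\Gamma$ for $0\le k<E$.*

For fixed $w$, define the *frozen process* $Y^t=Y^t(w)$ by
$$Y^0=0,\qquad Y^{t+1}=W_t\big(Y^t-\eta P\nabla F(\mathbf 1w+Y^t)\big).$$

**Lemma A.2.** *If $\theta\le1/2$ and $k=t\bmod E$, then*
$$\|Y^t(w)+\eta A_kH(w)\|_1\le C\eta\Gamma(\theta+\rho^t)\|H(w)\|_2.$$
*In particular, $\|Y^t(w)\|_1\le C\eta\Gamma\|H(w)\|_2$.*

**Lemma A.3.** *If $\theta\le1/2$, then*
$$L^2\,\mathbb E\|D^t-Y^t(\bar w_t)\|_2^2\le\frac{C\theta^4}\tau b_t+C\Big(\frac{\eta L\sigma^2}p+\eta^2L^2E\nu\sigma^2\Big).$$

Let $a_t=\mathbb Ef(\bar w_t)-f^*$. Smoothness gives $\|v_t-\nabla f(\bar w_t)\|\le L\|D^t\|_1$. The descent inequality and $\eta L\le1/2$ therefore yield
$$a_{t+1}\le a_t-\frac\eta2\mathbb E\|\nabla f(\bar w_t)\|^2-\frac\eta4\mathbb E\|v_t\|^2+\frac{\eta L^2}2\mathbb E\|D^t\|_1^2+\frac{\eta^2L\sigma^2}{2p}.$$
By Lemmas A.2 and A.3,
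$$L^2\,\mathbb E\|D^t\|_1^2\le C(\eta L\delta\Gamma)^2\,\mathbb E\|\nabla f(\bar w_t)\|^2+\frac{C\theta^4}\tau b_t+C\mathcal N.$$
Set $\mathcal V_t=a_t+\eta b_t/4$, so that $\mathcal V_0=\Delta$. Since $b_{t+1}=\rho b_t+\mathbb E\|v_t\|^2$, a sufficiently small $c$ gives
$$\mathcal V_{t+1}\le\mathcal V_t-\frac\eta4\mathbb E\|\nabla f(\bar w_t)\|^2-\frac1{6\tau}\cdot\frac{\eta b_t}4+C\eta\mathcal N.$$
Summing over $t$ proves the first claim.

Under the PL condition the gradient term is at least $\mu\eta a_t/2$, and $1/(6\tau)\ge\mu\eta/2$ once $\theta\le1/3$. Thus $\mathcal V_{t+1}\le(1-\mu\eta/2)\mathcal V_t+C\eta\mathcal N$, which proves the second claim. ∎

## B Proof of Theorem 4.3

Say that an instance with $\sigma=\kappa_f=0$ *defeats* $\eta$ if $\inf_t\|\nabla f(\bar w_t)\|>0$. Multiplying all objectives by $\eta_0/\eta$ preserves the diversity and turns a run at rate $\eta_0$ into the same run at rate $\eta$. So if an $L_0$-smooth instance defeats $\eta_0$, then every $\eta$ with $\eta L\ge\eta_0L_0$ is defeated by an $L$-smooth instance. Each of the next three bounds is obtained in this way.

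**Lemma B.1 (Steady displacement).** *Let $0<\alpha\le10^{-5}$ and $\delta\Gamma\ge2\alpha^{-3}\tau$. Then $\eta^*L\le(1+20\alpha)/(\delta\Gamma)$. Normality of $W$ is not required.*

**Lemma B.2 (Undamped disagreement).** *If $W$ is normal, $\zeta\ge1/8$ and $\lambda>1$, then $\eta^*L\le16/\tau$.*

**Lemma B.3 (Fast mixing).** *If $\zeta<1/8$ and $\lambda\ge2$, then $\eta^*L\le160/E\le C/\tau$.*

The lower bound on $\eta^*$ follows from Theorem 4.1, which gives $\sum_t\|\nabla f(\bar w_t)\|^2<\infty$. For the upper bound, fix $\alpha=10^{-5}$. If $\delta\Gamma\ge2\alpha^{-3}\tau$, apply Lemma B.1. Otherwise $\tau+\delta\Gamma\le C\tau$, and Lemma B.2 or B.3 applies. ∎

### B.1 Proof of Corollary 4.4

The upper bound is Corollary 4.2. For the lower bound, let $\eta_1\le C/(L(\tau+\delta\Gamma))$ be a rate defeated as above.

If $\eta\ge2/L$, take all $f_j=Lw^2/2$. The gradient norm then never falls below $\sqrt{2L\Delta}$.

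If $\eta_1\le\eta<2/L$, multiply the instance that defeats $\eta_1$ by $\eta_1/\eta\ge\eta_1L/2$. Then rescale it by $f_j\mapsto r^2f_j(\cdot/r)$ so that its initial gap is $\Delta$. Along the run, $\|\nabla f(\bar w_t)\|^2/(L\Delta)$ stays above a positive number depending only on $W,E,\lambda$.

If $\eta<\min(\eta_1,2/L)$, let every $f_j$ be the same $L$-smooth Huber function of slope $2\epsilon$. Each step on its linear part lowers $f$ by $4\eta\epsilon^2$, so $\Omega(\Delta/(\eta_1\epsilon^2))$ iterations are needed. Dividing by $E$ gives the number of rounds. ∎

## C Proof of Theorem 4.5

Lemma B.1 gives $\limsup_{\lambda\to\infty}\eta^*L\delta\Gamma\le1$. For the converse we track $f$ at a better center than the average.

**Step 1: Choosing the center.** We claim that some probability vector $\omega\in\mathbb R^p$ satisfies, for all configurations $Y$,
$$\frac1E\sum_{k<E}\|A_kY-\mathbf 1\omega^\top A_0Y\|_1\le\Gamma\|Y\|_2.\tag{5}$$
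In the vertex-transitive case, take $\omega$ uniform and use (3).

For $E=1$, the left side depends on $Y$ only through $K=YY^\top$, and equals
$$\Psi(K,\omega)=\frac1p\sum_j\sqrt{(e_j-\omega)^\top A_0KA_0^\top(e_j-\omega)}.$$
This function is continuous, concave in $K$ on the compact convex set $\{K\succeq0,\ \operatorname{tr}K\le p\}$, and convex in $\omega$ on the simplex. By the minimax theorem [15], $\min_\omega\max_K\Psi=\max_K\min_\omega\Psi$. Projecting a point onto the convex hull of the rows of $A_0Y$ does not increase its distance to any row. So Lemma A.1 gives $\min_\omega\Psi\le\Gamma$ for every $K$, and (5) follows.

**Step 2: The gradient error.** Fix $\vartheta\in(0,1)$ and set $\eta=\vartheta/(L\delta\Gamma)$. Then $\theta\to0$ as $\lambda\to\infty$. The constants in $O(\cdot)$ below depend only on $W$ and $E$. For round $r$, define
$$H_r=H(\bar w_{rE}),\qquad z_r=\bar w_{rE}-\eta\,\omega^\top A_0H_r,\qquad g_r=\|\nabla f(z_r)\|,\qquad m_r^2=b_{(r+1)E}.$$
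Since $H$ is Lipschitz, $\|H_r\|_2\le\delta g_r+O(\theta)\|H_r\|_2$. Therefore
$$\eta L\Gamma\|H_r\|_2\le(\vartheta+O(\theta))g_r.\tag{6}$$
For $t=rE+k$ with $0\le k<E$, we have $b_t=O(m_r^2)$ and $\|\bar w_t-\bar w_{rE}\|=O(\eta m_r)$. Lemmas A.2 and A.3, together with (6), give
$$L\big\|X^t-\mathbf 1z_r+\eta(A_kH_r-\mathbf 1\omega^\top A_0H_r)\big\|_1=O(\theta+\rho^{rE})g_r+O(\theta)m_r.$$
Also $\|v_t-\nabla f(z_r)\|\le L\|X^t-\mathbf 1z_r\|_1$. Using (5) and (6), we obtain
$$\frac1E\sum_{k<E}\|v_{rE+k}-\nabla f(z_r)\|\le\big(\vartheta+O(\theta+\rho^{rE})\big)g_r+O(\theta)m_r.\tag{7}$$

**Step 3: Descent.** By (7), $m_r^2\le\rho^Em_{r-1}^2+O(g_r^2)+O(\theta^2)m_r^2$, where $m_{-1}=0$. For small $\theta$, summing gives $\sum_{r\le n}m_r^2=O(\sum_{r\le n}g_r^2)$.

Next, $z_{r+1}-z_r=-\eta\sum_{k<E}v_{rE+k}+O(\eta\theta m_r)$. Smoothness and (7) yield
$$f(z_{r+1})\le f(z_r)-\eta E\big[(1-\vartheta-O(\rho^{rE}))g_r^2-O(\theta)(g_r^2+m_r^2)\big].$$
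Hence, for every $n$,
$$\sum_{r\le n}\big(1-\vartheta-O(\theta+\rho^{rE})\big)g_r^2\le\frac{f(z_0)-f^*}{\eta E}.$$
For large $\lambda$, all but finitely many of these coefficients exceed $(1-\vartheta)/2$. So $\sum_rg_r^2$ and $\sum_rm_r^2$ are finite, and $\|\nabla f(\bar w_t)\|=O(g_r+m_r)\to0$. Thus $\eta$ is safe. Letting $\vartheta\to1$ completes the proof. ∎

## D Proof of Omitted Lemmas

### D.1 Proof of Lemma A.1

Duality for the quotient norm gives
$$\min_w\|AY-\mathbf 1w\|_1=\max\Big\{\langle u,AY\rangle:\ \sum_ju_j=0,\ \|u_j\|\le1\Big\}\le\|A\|_\star\|Y\|_2.$$
The dimension of the rows does not matter, because $\|A^\top u\|_2$ depends only on their Gram matrix. Since $AY$ has mean zero, $\|w\|\le\|AY-\mathbf 1w\|_1$ for every $w$. This gives the second inequality.

Next, $\Gamma\le\|\bar A\|\le E\zeta/(1-\zeta)+E=\tau$.

For the lower bound we may assume $E\ge2$. Take $U=pP/(p-1)$ in (2). This gives $\Gamma^2\ge\|\bar A\|_F^2/(p-1)$, which by Schur's inequality is at least the mean squared modulus of the eigenvalues of $\bar A$ on $\mathbf 1^\perp$. These eigenvalues are
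$$\frac{(E-1)+(E+1)z}{2(1-z)},$$
where $z$ runs over the eigenvalues of $W$ on $\mathbf 1^\perp$. We have $|1-z|\le2$, and the mean of $z$ is $(\operatorname{tr}W-1)/(p-1)\ge-1/4$. Hence
$$\Gamma\ge\frac14\Big(E-1-\frac{E+1}4\Big)\ge\frac{E-1}{16}.$$
Finally, $\|A_k\|_\star\le\Gamma+(E-1)/2\le9\Gamma$. ∎

### D.2 Proof of Lemma A.2

Write $H=H(w)$ and $g^t=P\nabla F(\mathbf 1w+Y^t)$. By (4), $\|Y^t\|_2\le9\eta\tau\|H\|_2$. Therefore
$$\|g^t-H\|_2\le9\theta\|H\|_2.\tag{8}$$
Let $\Sigma_r=\sum_{i<E}g^{rE+i}$. Let $V_r=Y^{rE}-\eta\Sigma_r$ be the configuration just before mixing, and put $V_{-1}=0$. Then $Y^{rE}=WV_{r-1}$ and
$$(I-W)V_{r-1}=-\eta\Sigma_r-(V_r-V_{r-1}).$$
Applying $WG$ gives
$$Y^{rE}=-\eta A_0(H+B_r),\qquad B_r=\frac{\Sigma_r}E-H+\frac{V_r-V_{r-1}}{\eta E}.$$
The map $V_{r-1}\mapsto V_r$ is the same in every round. On configurations of mean zero, its Lipschitz constant is at most $\zeta(1+\eta L)^E\le\rho^E$. Thus $\|V_r-V_{r-1}\|_2\le\rho^{rE}\eta\|\Sigma_0\|_2$, and (8) gives $\|B_r\|_2\le C(\theta+\rho^{rE})\|H\|_2$.

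For $t=rE+k$,
$$Y^t+\eta A_kH=-\eta A_0B_r-\eta\sum_{i<k}(g^{rE+i}-H).$$
Bound the first term by Lemma A.1, and the second by (8) and $k\le16\Gamma$. Since $\rho^{rE}\le2\rho^t$, the first claim follows. The second follows from $\|A_kH\|_1\le18\Gamma\|H\|_2$. ∎

### D.3 Proof of Lemma A.3

Let $M^0=0$ and $M^{t+1}=W_t(M^t-\eta PZ^t)$. The noise is uncorrelated across times and devices, and each matrix $W^kP$ occurs at most $E$ times in the expansion of $M^t$. Hence $\mathbb E\|M^t\|_2^2\le\eta^2E\nu\sigma^2$.

For any $w$, the numbers $x_s=\|D^s-M^s-Y^s(w)\|_2$ satisfy
$$x_{s+1}\le\ell_sx_s+\eta L\big(\|\bar w_s-w\|+\|M^s\|_2\big).$$
This holds on every sample path, so we may take $w=\bar w_t$. By (4),
$$L\|D^t-Y^t(\bar w_t)\|_2\le L\|M^t\|_2+3\eta L^2\sum_{s<t}\rho^{t-1-s}\big(\|\bar w_s-\bar w_t\|+\|M^s\|_2\big).$$
Here $\bar w_s-\bar w_t$ equals $\eta\sum_{i=s}^{t-1}v_i$ plus a martingale sum whose second moment is at most $\eta^2(t-s)\sigma^2/p$. We take root mean squares and apply Minkowski's inequality. There are three contributions:

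- The terms with $M$ contribute at most $(1+9\theta)\eta L\sigma\sqrt{E\nu}$.
- The martingale sums contribute at most $C\eta^2L^2\tau^{3/2}\sigma/\sqrt p=C\theta^{3/2}\sqrt{\eta L\sigma^2/p}$.
- After exchanging the sums over $s$ and $i$, the terms with $v_i$ contribute at most
$$9\eta^2L^2\tau\sum_{i<t}\rho^{t-1-i}\big(\mathbb E\|v_i\|^2\big)^{1/2}\le C\theta^2\sqrt{b_t/\tau}.$$

Squaring the total proves the lemma. ∎

### D.4 Proof of Lemma B.1

**Step 1: The instance.** Let $u$ attain the maximum defining $\Gamma$, and set $h=\bar A^\top u/\Gamma$. Both $u$ and $h$ have mean zero, $\|h\|_2=1$, and $\langle u,\bar Ah\rangle=\Gamma$. Put
$$\beta=\frac{(1+\alpha)^2}\delta,\qquad\eta=\frac{(1+\alpha)\beta}{(1-9\alpha)\Gamma}.$$
The hypothesis gives $\beta\le\eta\Gamma\le\eta\tau\le\alpha^3$. Also $\eta\Gamma\le2\beta$.

Write $w=(s,y)\in\mathbb R\times\mathbb R^p$ and $R=10\sqrt p$. Choose a smooth cutoff $\psi$ with values in $[0,1]$ that equals $1$ for $\|w\|\le R$, vanishes outside some ball of radius $R'$, and satisfies
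$$\|w\|\,\|\nabla\psi\|\le\alpha,\qquad\|w\|^2\,\|\nabla^2\psi\|\le\alpha.$$
A sufficiently slowly varying function of $\log\|w\|$ has these properties. Let $\Phi'(s)=\beta\sqrt{1+s^2/\alpha}$ for $s\ge-R'$, and continue $\Phi'$ affinely with slope $\alpha$ for $s<-R'$. Define
$$f_j(s,y)=\Phi(s)+\frac\alpha2\|y\|^2+\psi(w)\,q_j(w),\qquad q_j(w)=\langle h_j+su_j,y\rangle.$$
The $q_j$ sum to zero, so $f=\Phi+\frac\alpha2\|y\|^2$, which is bounded below.

We have
$$\|\nabla^2q_j\|\le1,\qquad\|\nabla q_j\|\le\|h_j\|+\|w\|,\qquad|q_j|\le(\|h_j\|+\|w\|)\|w\|.$$
Wherever $\psi$ is not locally constant, $\|h_j\|\le\sqrt p\le\|w\|$. Hence $\psi q_j$ is $(1+6\alpha)$-smooth, and $f_j$ is $L_0$-smooth with $L_0=1+7\alpha$.

Outside the support of $\psi$, $H(w)=0$. On the support,
$$\|H(w)\|_2^2\le(1+\alpha)^2(1+\|w\|)^2\le(1+\alpha)^3\big(1+\|w\|^2/\alpha\big)\le\delta^2\|\nabla f(w)\|^2,$$
because $\|\nabla f\|^2\ge\beta^2(1+\|w\|^2/\alpha)$ there. So the gradient diversity is at most $\lambda$ everywhere.

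**Step 2: Bounds inside a box.** Start at $w=0$. We first run the method with $\psi\equiv1$ and with $\Phi'=\beta\sqrt{1+s^2/\alpha}$ on all of $\mathbb R$. Suppose the average first leaves the box $|\bar s|\le3$, $\|\bar y\|\le1$ at time $t^*$. All estimates in Steps 2 and 3 concern times up to $t^*$.

Inside the box $\|H\|_2\le5$, so (4) gives $\|D^t\|_2\le45\eta\tau\le\alpha^2$. Let $D_y^t$ be the $y$-part of $D^t$, and put $\varphi_t=\frac1p\sum_j\Phi'(s_j^{(t)})$. The averages evolve by
$$\bar y_{t+1}=(1-\eta\alpha)\bar y_t-\frac\eta p\sum_j\big(s_j^{(t)}-\bar s_t\big)u_j,\qquad\bar s_{t+1}=\bar s_t-\eta\varphi_t-\eta\langle u,D_y^t\rangle.$$
The first equation gives $\|\bar y_t\|\le\alpha$. By Jensen's inequality,
$$\frac{\beta|\bar s_t|}{\sqrt\alpha}\le\varphi_t\le\beta\sqrt{1+\frac{\bar s_t^2+\alpha^4}\alpha}.\tag{9}$$
In particular, $|\bar s_{t+1}-\bar s_t|\le\eta$ for $t<t^*$.

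**Step 3: A corrected position that cannot escape.** Define
$$\hat s_r=\bar s_{rE}-\eta E\langle u,GD_y^{rE}\rangle.$$
Then $\hat s_0=0$ and $|\hat s_{r+1}-\hat s_r|\le3\alpha^3$. Throughout round $r$ we also have $|\bar s_t-\hat s_r|\le2\alpha^3$.

Let $g_k$ be the $y$-part of $P\nabla F(X^{rE+k})$. The update rule gives
$$D_y^{rE+k}=D_y^{rE}-\eta\sum_{i<k}g_i\quad(k<E),\qquad G\big(D_y^{rE}-D_y^{(r+1)E}\big)=D_y^{rE}+\eta WG\sum_{i<E}g_i.$$
The terms containing $D_y^{rE}$ cancel in the increment of $\hat s$, leaving
$$\frac{\hat s_{r+1}-\hat s_r}{\eta E}=\frac1E\sum_{k<E}\Big(\eta\langle u,A_{E-1-k}\,g_k\rangle-\varphi_{rE+k}\Big).\tag{10}$$
Since $\nabla_yf_j=h_j+su_j+\alpha y$, we have $\|g_k-h\|_2\le|\bar s_{rE+k}|+2\alpha^2$. Moreover, $\|A_k^\top u\|_2\le9\Gamma$, and the average of $\langle u,A_kh\rangle$ over $k$ is $\Gamma$. Combining these facts with (9):

- If $0\le\hat s_r\le\alpha/2$, then (10) is at least $\eta\Gamma(1-9\alpha)-\beta(1+\alpha)=0$.
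- If $1\le\hat s_r\le2$, then (10) is at most $28\eta\Gamma-\beta/(2\sqrt\alpha)<0$.

Each increment has size at most $3\alpha^3$, so $\hat s_r$ stays in $[0,2]$. Hence $|\bar s_{t^*}|\le2+2\alpha^3$ and $\|\bar y_{t^*}\|\le\alpha$. This contradicts the choice of $t^*$.

**Step 4: Conclusion.** The average never leaves the box, so every local model has norm at most $4+\sqrt p<R$. The run therefore coincides with the run on the instance of Step 1, and $\|\nabla f(\bar w_t)\|\ge\beta$ for all $t$. Finally,
$$\eta L_0=\frac{(1+\alpha)^3(1+7\alpha)}{(1-9\alpha)\,\delta\Gamma}\le\frac{1+20\alpha}{\delta\Gamma}.\qquad∎$$

### D.5 Proof of Lemma B.2

By normality there is a nonzero $\phi\in\mathbb C^p$ with $\sum_j\phi_j=0$, $W\phi=z\phi$ and $|z|=\zeta$. Take $\eta=1$ and
$$a=\zeta^{-1/E}-1\le\frac{\zeta^{-1}-1}E\le\frac8\tau,\qquad a'=\min(a,1).$$
It suffices to defeat $\eta=1$ with a $2a$-smooth instance. We use coordinates $w=(x,s,y)\in\mathbb R\times\mathbb R\times\mathbb C$, start at $(1,0,0)$, and set
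$$f_j=\frac{a'}2x^2+Q(|y|)+\beta'\chi_1(s)\chi_2(y)+\beta\,\psi(w)\operatorname{Re}(\overline{\phi_j}\,y).$$
The ingredients are chosen in the following order.

1. Let $Q'(r)=-a\min\{r,(2-r)_+\}$. The sum of the first two terms is then $a$-smooth and bounded below.
2. Let $\psi$ be a smooth bump that equals $1$ near the starting point and is supported within distance $a'/2$ of it.
3. Take $\beta>0$ so small that the last term is $(a/2)$-smooth, its gradient has norm at most $\delta a'/2$, and $8\beta\max_j|\phi_j|<1$.
4. Let $q<1$ be the fraction of indices with $\phi_j=0$. Let $\chi_2$ be smooth, equal to $1-q$ near $0$, and equal to $-q$ for $|y|\ge\frac\beta{16}\min_{\phi_j\ne0}|\phi_j|$.
5. Let $\chi_1$ be smooth and compactly supported, with $\chi_1(s)=s$ on $[-1,1]$.
6. Take $\beta'>0$ so small that the third term is $(a/2)$-smooth and $\beta'(1+\sqrt p\,\tau)<1$.

Only the last term depends on $j$, and it averages to zero. On its support, $\partial_xf\ge a'/2$. Hence Assumptions 1 and 2 hold with smoothness $2a$ and $\kappa_f=0$.

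We verify the trajectory by induction. Every device has $x=(1-a')^t$, so the last term acts only at $t=0$. That gradient step sets the vector of $y$-coordinates to $-\beta\phi$. Each later gradient step multiplies this vector by $1+a$, and each mixing multiplies it by $z$. Since $(1+a)^E\zeta=1$, at every $t\ge1$ the vector equals $c_t\phi$ with
$$|c_t|=\beta(1+a)^{(t\bmod E)-1}\in[\beta/8,\,8\beta].$$
Thus $|y|<1$ and $\nabla\chi_2=0$ at all visited points, as the induction requires.

For $t\ge1$, the $s$-gradients form a fixed vector with entries $\beta'(1-q)$ where $\phi_j=0$ and $-\beta'q$ elsewhere. This vector has mean zero. So $\bar s_t$ is constant for $t\ge1$, and every $|s_j|\le\beta'(1+\sqrt p\,\tau)<1$. Since $\bar y_t=0$, we have $\partial_sf(\bar w_t)=\beta'(1-q)>0$ for all $t$. ∎

### D.6 Proof of Lemma B.3

The identical objectives $f_j=w^2$ defeat $\eta=1$, so $\eta^*L\le2$. This settles $E<80$.

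For $E\ge80$, take $\eta=1$, $L_0=80/E$ and a set $\mathcal S$ of $\lceil p/3\rceil$ devices. Their fraction $q$ lies in $[1/3,3/7]$. In dimension one, let $f_j=-L_0w^2/40$ for $j\in\mathcal S$ and $f_j=L_0w^2/2$ otherwise. Then $f$ is a positive quadratic, and the diversity is
$$\frac{1-q+q/400}{(1-q-q/20)^2}\le2.$$

The submatrix $W_{\mathcal{SS}}$ is within $1/8$ in operator norm of the symmetric matrix $J_{\mathcal{SS}}$, whose eigenvalues are $q$ and $0$. Along the segment between these two matrices, all eigenvalues stay in the disjoint discs of radius $1/8$ around $q$ and $0$. By continuity, $W_{\mathcal{SS}}$ has spectral radius at least $q-1/8>1/5$.

Since $(1+L_0/20)^E\ge5$, the nonnegative matrix $B=(1+L_0/20)^EW_{\mathcal{SS}}$ has spectral radius at least $1$. Start from $w^{(0)}=1$. All iterates are nonnegative, and throughout round $r$ their sum is at least $\mathbf 1^\top B^r\mathbf 1\ge1$. Hence $\bar w_t\ge1/p$ for all $t$, and the instance defeats $\eta=1$. ∎
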